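\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\operatorname{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\zero}{\mathbf{0}}

\title{A Short Proof of Uniform Consistency in the Stochastic Block Model with Continuous Community Label}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{lwx} studied the maximum likelihood estimator (MLE) in a stochastic block model with continuous labels. They turned an $\|\cdot\|_2$ error bound into a uniform one, and deduced uniform consistency when $n\mu^5/(\log n)^8\to\infty$, where $n\mu$ is the order of the average degree. We give a short, self-contained proof. It rests on one lemma, Markov's inequality for the square root of a likelihood ratio, and never forms an expected log likelihood. The proof also weakens the density condition to $n\mu^2/\log n\to\infty$. In the exponential network model with interaction effect it improves the uniform rate from $n^{-1/8}\sqrt{\log n}$ to $\sqrt{\log n/n}$. Two hypotheses are misprinted in the original paper. We read them as the original proofs do, and show by examples that this is necessary.
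\end{abstract}

\tableofcontents

\section{Introduction}

The stochastic block model (SBM) explains a network through hidden labels on its nodes, and a basic question is whether all the labels can be estimated at once. For finitely many labels, \citet{bickel} and \citet{zhao} answered it by showing that the fitting criterion stays close to its expectation. \citet{lwx}, abbreviated LWX below, carried this method over to continuous labels. Their main result is Theorem 2.6, which bounds the uniform error of the MLE by its $\|\cdot\|_2$ error, together with Corollary 2.7, the resulting uniform consistency statement.

Later work has treated more structured models. \citet{shalizi} study likelihood estimation of positions in a latent geometric space. For inner product models, \citet{li} and \citet{tian} obtain nearly optimal uniform rates and asymptotic normality from the Hessian of the log likelihood. \citet{yan} treat directed models with reciprocity by approximating the inverse Hessian. These results use the form of the link function, and we know of no other proof in the generality of LWX.

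We keep the plan of LWX: first bound the average error, then use the fact that resetting one estimated label to its true value cannot raise the likelihood. We drop the comparison of the likelihood with its expectation, which takes up most of their proof. The square root of a likelihood ratio has a mean that can be written down exactly, and this bounds the squared error directly by the \emph{observed} loss of likelihood. Applied to the whole network, the bound gives the average error. Applied to the pairs at one node, it gives the uniform error. This removes the third-moment tail bound (LWX Lemma 5.1), the uniform laws of large numbers (Lemma 5.2 and its analogue for one node), and the chain of comparisons between observed and expected likelihoods (Lemma 5.3).

The square root device is classical; see \citet{barron} and \citet{wong}, and \citet{zhang} for the discrete SBM. Improving an average guarantee node by node is also the idea behind the refinement methods of \citet{gao} and \citet{chen}. Our contribution is the short derivation and the stronger bounds it gives.

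\subsection{Outline}

Sections \ref{sec:model} and \ref{sec:notation} fix the model and notation. Section \ref{sec:main} states the results and compares them with those of LWX, and Section \ref{sec:conclusion} concludes. The whole proof of the main theorem is in Sections \ref{sec:pfglobal}--\ref{sec:pfmain}. The last two subsections contain the application and the examples.

\subsection{Model description}\label{sec:model}

We observe independent variables $Y_{ij}$, $1\le i<j\le n$, in a fixed finite set $\cS$, where $\zero\in\cS$ stands for an unconnected pair. A parameter is a point
\[
\theta=(\eta_1,\dots,\eta_n,\rho)\in\Omega=\cB_1\times\dots\times\cB_n\times\cB_0,
\qquad \cB_i\subseteq\mathbb R^d .
\]
Here $\eta_i$ is the label of node $i$ and $\rho$ is shared by all nodes. For a fixed function $f$ and a density $\mu\in(0,1]$, the law of $Y_{ij}$ is
\[
\Theta_{ij}(y;\theta,\mu)=\mu f(y;\eta_i,\eta_j,\rho)\quad(y\ne\zero),\qquad
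\Theta_{ij}(\zero;\theta,\mu)=1-\sum_{y\ne\zero}\Theta_{ij}(y;\theta,\mu).
\]
We write $\theta\cong\theta'$ if two points of $\Omega$ give the same law. The data are generated by a nonrandom $\theta^*\in\Omega$, and every $\theta\cong\theta^*$ is called \emph{true}. The sets $\cB_i$, the parameter $\theta^*$ and the density $\mu$ may depend on $n$.

As in LWX, there are two settings. Either $\mu$ is known and $\bar\mu=\mu$, or $\bar\mu$ is the fraction of connected pairs and the model is normalized by $\mu=\E\bar\mu$. An MLE is any maximizer $\hat\theta=(\hat\eta,\hat\rho)$ of $\sum_{i<j}\log\Theta_{ij}(Y_{ij};\theta,\bar\mu)$ over $\Omega$.

\subsection{Notations}\label{sec:notation}

Norms without a subscript are Euclidean. Let $\theta[i,x]$ be $\theta$ with its $i$th label replaced by $x$. For $i<j$ put
\[
f_{ij}(\theta)=\big(f(y;\eta_i,\eta_j,\rho)\big)_{y\ne\zero},\qquad
\ell_{ij}(\theta)=\log\Theta_{ij}(Y_{ij};\theta,\mu),
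\]
and let the index $ji$ denote the same pair as $ij$. For a set $P$ of pairs put
\[
\ell_P(\theta)=\sum_{ij\in P}\ell_{ij}(\theta),\qquad
Q_P(\theta,\theta')=\sum_{ij\in P}\|f_{ij}(\theta)-f_{ij}(\theta')\|^2 .
\]
We write $\ell,Q$ when $P$ consists of all pairs, and $\ell_i,Q_i$ when it consists of the pairs containing $i$. The mean squared distance between parameters is
\[
D(\theta,\theta')=\frac1n\sum_i\|\eta_i-\eta_i'\|^2+\|\rho-\rho'\|^2 .
\]
The letter $K$ denotes a constant, independent of $n$, $i$ and the data, which may change from line to line. We write $a\lesssim b$ for $a\le Kb$, and w.h.p.\ for ``with probability tending to one''.

\section{Main Result}\label{sec:main}

The MLE is \emph{weakly consistent} if $\inf_{\theta\text{ true}}D(\hat\theta,\theta)\to0$ in probability. It is \emph{uniformly consistent} if $\inf_{\theta\text{ true}}\max_i\|\hat\eta_i-\eta_i\|\to0$ in probability. We begin with a concrete case.

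\subsection{Consistency in the exponential network model}

In the directed model of \citet{holland}, $\cS=\{0,1\}^2$, $\mu=1$, $\eta_i=(\alpha_i,\beta_i)\in\mathbb R^2$, $\rho\in\mathbb R$, and
\[
\mathbb P\big(Y_{ij}=(y,y')\big)\ \propto\ \exp\{(\alpha_i+\beta_j)y+(\alpha_j+\beta_i)y'+\rho yy'\}.
\]
The \emph{shift} $(\alpha,\beta)\mapsto(\alpha-x,\beta+x)$, where the scalar $x$ acts on every coordinate, preserves the law. We normalize by $\alpha_1^*=\hat\alpha_1=0$. Let $\Delta\alpha$ and $\Delta\beta$ be the averages of the coordinates of $\hat\alpha-\alpha^*$ and $\hat\beta-\beta^*$.

\begin{theorem}\label{thm:exp}
Let all $\alpha_i^*,\beta_i^*$ and $\rho^*$ lie in a fixed interval $[-B,B]$. Then w.h.p.\ the MLE exists, is unique, and satisfies
\begin{gather}
n(\hat\rho-\rho^*)^2+n(\Delta\alpha+\Delta\beta)^2
+\|\hat\alpha-\alpha^*-\Delta\alpha\|^2+\|\hat\beta-\beta^*-\Delta\beta\|^2\lesssim\log n,\label{eq:exp2}\\
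\|\hat\alpha-\alpha^*\|_\infty+\|\hat\beta-\beta^*\|_\infty\lesssim\sqrt{\log n/n}.\label{eq:expinf}
\end{gather}
\end{theorem}

This contains LWX Theorems 2.1 and 2.2, whose bounds are $\sqrt n(\log n)^2$ and $n^{-1/8}\sqrt{\log n}$ respectively.

\subsection{The general result on uniform consistency}

\begin{assumption}\label{ass}
The following hold with positive constants $c,C,q$.
\begin{enumerate}
\item[(1)] The sets $\cB_0,\dots,\cB_n$ lie in a fixed compact set.
\item[(2)] On $\Omega$ we have $c\le f\le C$ and $\Theta_{ij}(\zero;\theta,\mu)\ge c$.
\item[(3)] $Q(\theta',\theta'')\ge cn^2\inf_{\theta\cong\theta''}D(\theta',\theta)$ for all $\theta',\theta''\in\Omega$.
\item[(4)] On $\Omega$, each $f_{ij}$ is $C$-Lipschitz in $(\eta_i,\eta_j,\rho)$.
\item[(5)] $Q_i(\theta[i,x],\theta)\ge cn\|x-\eta_i\|^q$ for every true $\theta$, every node $i$ and every $x\in\cB_i$.
\end{enumerate}
\end{assumption}

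The items are numbered as in LWX Assumption 2.3. They differ from the printed text in three ways.
\begin{itemize}
\item LWX use items (2) and (4) to make the log likelihood Lipschitz. Their estimate for unconnected pairs tacitly uses the lower bound on $\Theta_{ij}(\zero;\cdot)$, so we state it. It is automatic when $\mu\to0$. In place of their bounds on first and second derivatives we keep only the Lipschitz property.
\item Item (3) is printed with $n$ in place of $n^2$. The proof of LWX Corollary 2.5 uses $n^2$.
\item Item (5) is printed as $\sum_{j\ne i}\|f_{ij}(\theta[i,x])-f_{ij}(\theta)\|\gtrsim n\|x-\eta_i\|^2$, with no squares on the left. By Cauchy--Schwarz this implies our item (5) with $q=4$. The proof of LWX Theorem 2.6 uses the version with squares, which is $q=2$.
\end{itemize}

\begin{theorem}\label{thm:global}
Under items (1), (2) and (4), w.h.p.\ every MLE satisfies
\[
Q(\hat\theta,\theta^*)\lesssim\frac{n\log n}{\mu}.
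\]
With item (3), the MLE is therefore weakly consistent if $n\mu/\log n\to\infty$.
\end{theorem}

\begin{theorem}\label{thm:transfer}
Put $\Delta_\eta=\sum_i\|\hat\eta_i-\eta_i^*\|^2$ and $\Delta_\rho=\|\hat\rho-\rho^*\|^2$. Under items (2), (4) and (5), w.h.p.\ every MLE satisfies
\[
\max_i\|\hat\eta_i-\eta_i^*\|^q\lesssim
\sqrt{\frac{\Delta_\eta}{n\mu}}+\sqrt{\Delta_\rho}+\frac{\log n}{n\mu}.
\]
\end{theorem}

For $q=2$ this implies LWX Theorem 2.6, where the bound is
\[
O_p\Big(\sqrt{\Delta_\eta/n}\;\mu^{-1}\log n+\sqrt{\Delta_\rho}\,\log n+(n\mu)^{-1/2}(\log n)^{3/2}\Big).
\]
Indeed, our bound is smaller term by term if $n\mu\ge\log n$, and otherwise both statements are trivial.

\begin{theorem}[Uniform consistency]\label{thm:main}
Under items (1)--(5), w.h.p.\ every MLE satisfies
\[
\inf_{\theta\text{ true}}\ \max_i\|\hat\eta_i-\eta_i\|^q\lesssim\sqrt{\frac{\log n}{n\mu^2}}.
\]
In particular, the MLE is uniformly consistent if $n\mu^2/\log n\to\infty$.
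\end{theorem}

LWX Corollary 2.7 bounds the squared uniform error by $O_p(n^{-1/4}\mu^{-5/4}(\log n)^2)$. Even with $q=4$, Theorem \ref{thm:main} gives the smaller order $n^{-1/4}\mu^{-1/2}(\log n)^{1/4}$. So it implies that corollary under either reading of item (5).

\subsection{The printed assumptions and discretization}

LWX also consider a different estimator, the MLE over a grid. Their Theorem 2.11 asserts that it exactly recovers the \emph{pseudo true} labels, which maximize the expected log likelihood over the grid. The next proposition explains our reading of items (3) and (5), and why we do not reprove that assertion. Nothing else depends on it.

\begin{proposition}\label{prop:examples}
There are counterexamples to
\begin{enumerate}
\item[(a)] LWX Corollary 2.7 with item (3) as printed;
\item[(b)] LWX Theorem 2.6 with item (5) as printed;
\item[(c)] LWX Theorem 2.11, under either reading of these items.
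\end{enumerate}
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

One likelihood ratio inequality gives both weak and uniform consistency for continuous labels, with better bounds than the comparison with expected likelihoods gave. The condition $n\mu^2/\log n\to\infty$ is still stronger than the condition $n\mu/\log n\to\infty$ for discrete labels. We do not settle whether polylogarithmic degree suffices for the MLE (LWX Question 2.8). Nor do we decide the corresponding claim for the grid estimator (LWX Corollary 2.12), which was derived from their Theorem 2.11.

\section{Proof}

In Sections \ref{sec:pfglobal}--\ref{sec:pfmain} we may assume $n\mu\ge\log n$. Otherwise the three theorems are trivial: item (2) gives $Q\lesssim n^2$ and $Q_i\lesssim n$, and then item (5) bounds the diameter of $\cB_i$ by a constant.

\subsection{Proof of Theorem \ref{thm:global}}\label{sec:pfglobal}

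Put $w_{ij}=\mathbf 1\{Y_{ij}\ne\zero\}+\mu\le2$. Consider the cases $Y_{ij}\ne\zero$ and $Y_{ij}=\zero$ separately. Since the logarithm is Lipschitz on $[c,\infty)$, items (2) and (4) give
\begin{equation}\label{eq:lip}
|\ell_{ij}(\theta)-\ell_{ij}(\theta')|\lesssim
w_{ij}\big(\|\eta_i-\eta_i'\|+\|\eta_j-\eta_j'\|+\|\rho-\rho'\|\big).
\end{equation}

\begin{lemma}\label{lem}
Assume items (2) and (4). Let $P$ be a set of pairs. Let $T\subseteq\Omega$ be obtained from $\theta^*$ by letting $k\ge1$ of its $n+1$ components range over sets of diameter $O(1)$. With probability at least $1-n^{-2}$,
\[
\frac{\mu}{4C}\,Q_P(\theta,\theta^*)\le\ell_P(\theta^*)-\ell_P(\theta)+Kk\log n
\qquad\text{for all }\theta\in T.
\]
\end{lemma}

\begin{proof}
Fix $\theta$, and let $p,p^*$ be the laws of $Y_{ij}$ under $\theta,\theta^*$. Then
\begin{align*}
\E e^{(\ell_{ij}(\theta)-\ell_{ij}(\theta^*))/2}
&=\sum_y\sqrt{p(y)p^*(y)}
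=1-\frac12\sum_y\big(\sqrt{p(y)}-\sqrt{p^*(y)}\big)^2\\
&\le\exp\Big(-\frac{\mu}{8C}\|f_{ij}(\theta)-f_{ij}(\theta^*)\|^2\Big),
\end{align*}
where we dropped the term $y=\zero$ and used $p(y),p^*(y)\le C\mu$ for the others. By independence,
\[
G(\theta)=\ell_P(\theta)-\ell_P(\theta^*)+\frac{\mu}{4C}Q_P(\theta,\theta^*)
\]
satisfies $\E e^{G(\theta)/2}\le1$.

Take an $n^{-2}$-net for each of the $k$ free components. Their product $N\subseteq T$ has $\log|N|\lesssim k\log n$. By Markov's inequality and a union bound, $G\le2\log(n^2|N|)$ on $N$ with probability at least $1-n^{-2}$. Moving from a point of $T$ to its net point changes each of the at most $n^2$ summands of $G$ by $O(n^{-2})$, by \eqref{eq:lip} and items (2) and (4). Hence $G\le Kk\log n$ on $T$.
\end{proof}

Two routine bounds hold w.h.p.:
\begin{equation}\label{eq:deg}
\max_i\sum_{j\ne i}w_{ij}\lesssim n\mu,\qquad
|\bar\mu-\mu|\le\frac{\sqrt{\log n}}{n}=o(\mu).
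\end{equation}
For the first, the degree $d_i$ of node $i$ has $\E2^{d_i}\le e^{C|\cS|n\mu}$, so $\mathbb P(d_i>Kn\mu)\le e^{-2n\mu}\le n^{-2}$ for large $K$. The second follows from Chebyshev's inequality, since $\operatorname{Var}\bar\mu\le1/\binom n2$.

On the event \eqref{eq:deg}, replacing $\mu$ by $\bar\mu$ changes $\ell_{ij}(\theta)$ by at most $Kw_{ij}|\bar\mu-\mu|/\mu$. It therefore changes each $\ell_i(\theta)$ by at most $K\log n$, uniformly in $\theta$. Comparing an MLE with $\theta^*$ and with $\hat\theta[i,\eta_i^*]$ gives
\begin{equation}\label{eq:mle}
\ell(\theta^*)\le\ell(\hat\theta)+Kn\log n,\qquad
\ell_i(\hat\theta[i,\eta_i^*])\le\ell_i(\hat\theta)+K\log n\quad(1\le i\le n).
\end{equation}

Now apply Lemma \ref{lem} to all pairs, with $T=\Omega$ and $k=n+1$. With the first inequality of \eqref{eq:mle}, it gives $\mu Q(\hat\theta,\theta^*)\lesssim n\log n$. \qed

\subsection{Proof of Theorem \ref{thm:transfer}}

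For each $i$, apply Lemma \ref{lem} to the pairs containing $i$, with $T=\{\theta^*[i,x]:x\in\cB_i\}$ and $k=1$. All $n$ conclusions hold together with probability at least $1-1/n$. Take $x=\hat\eta_i$ and add the second inequality of \eqref{eq:mle}:
\begin{equation}\label{eq:swap}
\begin{split}
\frac{\mu}{4C}Q_i(\theta^*[i,\hat\eta_i],\theta^*)\le{}&
\big\{\ell_i(\theta^*)-\ell_i(\hat\theta[i,\eta_i^*])\big\}\\
&+\big\{\ell_i(\hat\theta)-\ell_i(\theta^*[i,\hat\eta_i])\big\}+K\log n .
\end{split}
\end{equation}
Each brace compares two parameters with the same $i$th label. By \eqref{eq:lip}, Cauchy--Schwarz, $w_{ij}^2\le2w_{ij}$ and \eqref{eq:deg}, each is at most
\[
K\sum_{j\ne i}w_{ij}\big(\|\hat\eta_j-\eta_j^*\|+\sqrt{\Delta_\rho}\big)
\lesssim\sqrt{n\mu\,\Delta_\eta}+n\mu\sqrt{\Delta_\rho}.
\]
Dividing by $n\mu$, we obtain
\begin{equation}\label{eq:row}
\frac1nQ_i(\theta^*[i,\hat\eta_i],\theta^*)\lesssim
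\sqrt{\frac{\Delta_\eta}{n\mu}}+\sqrt{\Delta_\rho}+\frac{\log n}{n\mu}.
\end{equation}
By item (5), the left side is at least $c\|\hat\eta_i-\eta_i^*\|^q$. \qed

\medskip
The events used so far do not depend on $\hat\theta$. Thus Theorem \ref{thm:global}, Theorem \ref{thm:transfer}, \eqref{eq:swap} and \eqref{eq:row} hold simultaneously for all $\hat\theta\in\Omega$ that satisfy \eqref{eq:mle}.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}

The true parameter closest to $\hat\theta$ is random, so it cannot simply be used as $\theta^*$ in Theorem \ref{thm:transfer}. We move the estimator instead, as is done with rotations in latent space models \citep{tian}.

Put $\varepsilon=\log n/(n\mu)\le1$. By Theorem \ref{thm:global} and item (3), used in both orders, there are $\tilde\theta\cong\hat\theta$ and $\theta^\circ\cong\theta^*$ with
\[
D(\theta^*,\tilde\theta)\lesssim\varepsilon,\qquad D(\hat\theta,\theta^\circ)\lesssim\varepsilon .
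\]
The pseudometric $\sqrt{Q_i}$ vanishes between equivalent parameters. Apply its triangle inequality along
\[
\theta^\circ[i,\hat\eta_i]\ \longrightarrow\ \hat\theta\cong\tilde\theta\ \longrightarrow\ \theta^*[i,\tilde\eta_i]\ \longrightarrow\ \theta^*\cong\theta^\circ .
\]
The first two arrows leave the $i$th label unchanged, so each has $Q_i\lesssim n\varepsilon$ by item (4). The third has $Q_i\lesssim n\sqrt{\varepsilon/\mu}$ by \eqref{eq:row}, because $\tilde\theta$ is also an MLE. Item (5) at $\theta^\circ$ now gives, for every $i$,
\[
\|\hat\eta_i-\eta_i^\circ\|^q\lesssim\frac1nQ_i(\theta^\circ[i,\hat\eta_i],\theta^\circ)
\lesssim\sqrt{\varepsilon/\mu}=\sqrt{\frac{\log n}{n\mu^2}}.
\]
This proves the main theorem. \qed

\subsection{Proof of Theorem \ref{thm:exp}}

Take $\Omega=[-B-2,B+2]^{2n+1}$. Items (1), (2) and (4) hold on this set. For $\theta\in\Omega$ write $a=\alpha-\alpha^*$, $b=\beta-\beta^*$ and $r=\rho-\rho^*$. The numbers $\alpha_i+\beta_j$, $\alpha_j+\beta_i$ and $\rho$ are fixed linear combinations of the logarithms of the four probabilities of $Y_{ij}$. These probabilities are bounded below and sum to one, so
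\[
\|f_{ij}(\theta)-f_{ij}(\theta^*)\|^2\gtrsim(a_i+b_j)^2+(a_j+b_i)^2+r^2 .
\]
The same holds at any other true parameter, which gives item (5) with $q=2$. If $\sum_ia_i=0$, then
\begin{equation}\label{eq:identity}
\sum_{i\ne j}(a_i+b_j)^2=n\|a\|^2+n\|b\|^2-\|a+b\|^2\ge(n-2)(\|a\|^2+\|b\|^2),
\end{equation}
and hence $Q(\theta,\theta^*)\gtrsim n(\|a\|^2+\|b\|^2+nr^2)$.

We use the standard localization argument for concave functions. Maximize $\ell$ over the cube $U=\{\|\theta-\theta^*\|_\infty\le1\}$. Shift the maximizer to a point $\tilde\theta$ whose errors $a,b,r$ satisfy $\sum_ia_i=0$. The shift has size at most $1$, so the shifted cube is a product set that contains $\theta^*$ and lies in $\Omega$. Since $\tilde\theta$ maximizes $\ell$ there, it satisfies \eqref{eq:mle}. Theorem \ref{thm:global} then gives
\begin{equation}\label{eq:ab}
\|a\|^2+\|b\|^2+nr^2\lesssim\log n .
\end{equation}

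Put $u_i=\|(a_i,b_i)\|$ and apply \eqref{eq:swap} to $\tilde\theta$. The pair $ij$ contributes to the sum of the two braces a mixed second difference of $\ell_{ij}$ in $\eta_i$ and $(\eta_j,\rho)$. Second derivatives are bounded on $\Omega$, so this contribution is at most $Ku_i(u_j+|r|)$. With item (5) and \eqref{eq:ab}, we get $nu_i^2\lesssim u_i\sqrt{n\log n}+\log n$. Therefore $\max_iu_i\lesssim\sqrt{\log n/n}$.

In particular, $\tilde\theta$ lies in the interior of $U$, and it attains the maximum of $\ell$ over $U$. By concavity it maximizes $\ell$ over $\mathbb R^{2n+1}$. Moreover, $\ell$ is strictly concave in $((\alpha_i+\beta_j)_{i\ne j},\rho)$, and by \eqref{eq:identity} these numbers determine $\theta$ up to a shift. So the normalized MLE is unique, with $\hat\alpha-\alpha^*=a-a_1$, $\hat\beta-\beta^*=b+a_1$ and $\hat\rho-\rho^*=r$. This proves \eqref{eq:expinf}. The left side of \eqref{eq:exp2} equals that of \eqref{eq:ab}. \qed

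\subsection{Proof of Proposition \ref{prop:examples}}

In all three examples $\cS=\{0,1\}$, $\mu$ is known, $n$ is large and $f$ is a polynomial, and items (1), (2) and (4) hold in the form given by LWX. In (a) and (b) we take $\theta^*=0$ and $f_{ij}=f_0+h_{ij}(\theta)$ with $h_{ij}(0)=0$. Put $p=\mu f_0$, $\gamma=1/(f_0(1-p))$ and $W_i=\sum_{j\ne i}(Y_{ij}-p)$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\ell_{ij}(\theta)-\ell_{ij}(0)=\gamma(Y_{ij}-p)h_{ij}+O(w_{ij}h_{ij}^2).
\end{equation}

(a) Take $\mu=n^{-1/10}$, $f_0=10$ and $h_{ij}=z_i+z_j$, where $z_i=\eta_i-\rho$. Let $\cB_0=[0,3]$, $\cB_1=\{0\}$ and $\cB_i=\{0\}\cup[1,3]$ for $i\ge2$. We have $Q(\theta,\theta')\ge(n-2)\|z-z'\|^2$ and $z_1=-\rho$. Hence the printed item (3) holds and $0$ is the only true parameter. Item (5) holds in both forms. LWX Corollary 2.7 would give $\hat\eta=0$ w.h.p. Lemma \ref{lem}, with only $\rho$ free, would then give $\ell(\hat\theta)-\ell(0)\lesssim\log n$ w.h.p.

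By the central limit theorem, $\mathbb P(|W_i|\le\sqrt{n\mu})<1/3$. By Markov's inequality, with probability at least $1/3$, half or more of the nodes $i\ge2$ have $|W_i|>\sqrt{n\mu}$. Choose $\rho=2$ and $z_i=t\operatorname{sign}(W_i)/\sqrt{n\mu}$ for $i\ge2$. On this event and \eqref{eq:deg}, summing \eqref{eq:taylor} gives
\[
\ell(\theta)-\ell(0)\ge\gamma t(n-1)/2-Knt^2-Kn\mu .
\]
For a small fixed $t>0$ this is of order $n$, a contradiction.

\medskip
(b) There is no $\rho$. Write $\eta_i=(s_i,t_i)$, and take $\mu=1/10$, $f_0=2$ and
\[
h_{ij}=\|\eta_i\|^2+\|\eta_j\|^2+s_it_j+s_jt_i .
\]
With $\tau=n^{-1/3}$, let $\cB_1=[0,1]\times\{0\}$ and $\cB_j=\{0\}\times\{0,\pm\tau\}$ for $j\ge2$. The only true parameter is $0$, and the printed item (5) holds. Since $\Delta_\eta\le1+n^{1/3}$, LWX Theorem 2.6 would give $\hat s_1^2=O_p(n^{-1/3}\log n)$.

By \eqref{eq:taylor}, and \eqref{eq:lip} for the pair $1j$, changing $t_j$ from $0$ to $\tau$ changes $\ell$ by $\gamma\tau^2W_j+O(n\tau^4+\tau)$. So $\hat t_j\ne0$ whenever $W_j>Kn^{1/3}$, an event whose probability tends to $1/2$. By Markov's inequality, with probability at least $1/3-o(1)$, at least $n/4$ of the $\hat t_j$ are nonzero and also $|W_1|\le n^{3/4}$. We work on this event.

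The value of $s_1$ and the signs of the $t_j$ affect only $\ell_1$. For $s_1\le n^{-1/8}$, \eqref{eq:taylor} gives
\[
\ell_1(\theta)-\ell_1(0)=\gamma s_1\sum_{j\ge2}(Y_{1j}-p)t_j+O(\sqrt n).
\]
This is $O(n^{2/3-1/7})$ if $s_1\le n^{-1/7}$. It is $\gtrsim n^{2/3-1/8}$ if $s_1=n^{-1/8}$ and $t_j=|\hat t_j|\operatorname{sign}(Y_{1j}-p)$. Hence $\hat s_1^2>n^{-2/7}$, a contradiction.

\medskip
(c) Again there is no $\rho$. Take $\mu=1/4$, $f=1+\eta_i+\eta_j$, $\cB_1=[0,1]$, $\eta_1^*=1/2$ and $\cB_j=\{0\}$ for $j\ge2$. Items (3) and (5) hold in both forms at every parameter, and $\ell$ is a strictly concave function of $\eta_1$ alone.

Use a grid with the step $\delta=n^{-1/6}(\log n)^{4/3}$ recommended by LWX. By continuity we can place it so that the two points $x<1/2<x'$ adjacent to $1/2$ satisfy $\E[\ell(x)-\ell(x')]=1$. Then $x$ is the unique pseudo true label. The MLE over $[0,1]$ is $1/2+O_p(n^{-1/2})$, so w.h.p.\ the grid MLE is at distance $e\le3\delta$ from $x$. The hypotheses of LWX Theorem 2.11 therefore hold w.h.p., because
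\[
e^2=o(n\delta^3),\qquad \frac{e\log n+(\log n)^{3/2}}{\sqrt n}=o(\delta).
\]
However, $\ell(x)-\ell(x')$ is an affine function of a binomial variable, with mean $1$ and standard deviation of order $\sqrt n\,\delta\to\infty$. It is negative with probability tending to $1/2$, and then the grid MLE is not $x$. \qed

\end{document}
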